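\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}

\newcommand{\Real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Gc}{\mathcal G}
\newcommand{\G}{\mathsf G}
\newcommand{\K}{\mathsf K}
\newcommand{\bY}{\mathbf Y}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\kl}{kl}

\begin{document}

\title{Residual-based Conformal Time-Series Prediction Is Conditionally Valid Exactly for Predictors Without Unstable Cycles}
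\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequential conformal methods such as SPCI and KOWCPI compute weighted quantiles from the past residuals of a point predictor, with the aim of covering conditionally on the observations. We determine when this is possible for piecewise smooth autoregressive predictors. If the predictor has no unstable cycle, which is the case for every tree ensemble, then consistent residual quantiles give asymptotic coverage conditional on the entire past. This holds for every stationary ergodic series with a logarithmic moment and finite entropy rate. If the predictor has an unstable cycle, there is a Markov chain on which no interval computed from the residuals attains the nominal conditional coverage, whatever weights it uses. The characterization rests on an identity: the predictive information that the residuals discard equals the sum of the predictor's positive Lyapunov exponents minus the Kolmogorov--Sinai entropy of the series relative to its residuals. We obtain the identity by extending Shannon's entropy formula for linear filters to nonlinear filters with memory. It also gives a sharp bound on the conditional coverage gap that can be computed from the gradient of the predictor.
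\end{abstract}

\section{Introduction}

Conformal prediction turns a point predictor into prediction sets that are valid for exchangeable data \citep{vovk}. For other data, \citet{barber} replaced the empirical quantile of the residuals by a weighted quantile and asked how the weights should be chosen. One answer for time series is to learn the weights by regressing each residual on the residuals before it. SPCI does this with quantile random forests \citep{spci}. KOWCPI does it with the Reweighted Nadaraya--Watson (RNW) estimator \citep{kowcpi}.

The purpose of these methods is coverage conditional on the features $X_t$, for an arbitrary point predictor. Their analyses have two steps. The first shows that the weights estimate the law of the next residual given past \emph{residuals}. The second identifies this law with the law given the \emph{features}; see Theorem 2 of \citet{spci} and the proof of Corollary 4.8 of \citet{kowcpi}.

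The second step can fail. In Section~\ref{sec:examples} we give a uniformly ergodic autoregression in which the predictor is the exact conditional mean and the residuals are i.i.d. Nevertheless, conditional coverage is close to zero on a set of feature values of probability $\alpha$. So there is a question that comes before the choice of weights: for which predictors do the residuals contain enough information for any weights to succeed?

We answer this question. The answer depends on the derivative of the predictor, and the accuracy of the predictor plays no role. Our main contributions are:
\begin{itemize}[itemsep=0em]
\item We characterize the predictors for which residuals give conditional coverage on every series in a broad stationary class. They are exactly the predictors without an unstable cycle (Theorem~\ref{thm:main}). For these predictors we obtain coverage given the whole past, and convergence to the oracle width when the conditional support is an interval. Neither mixing nor smoothness of densities is assumed.
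\item We compute the information that the residuals discard, for each predictor and each series (Corollary~\ref{cor:identity}). This gives a necessary and sufficient condition for conditional coverage at all quantile levels, and a sharp, computable bound on the gap (Theorem~\ref{thm:gap}).
\item We prove a change-of-variables formula for the entropy rate of a stationary series under a nonlinear sliding-window map (Theorem~\ref{thm:cov}). The map may be discontinuous and need not be invertible.
\end{itemize}

\subsection{Literature}

\paragraph{Time-series conformal prediction}
Marginal coverage of split conformal prediction under dependence is studied by \citet{bp} and \citet{zhai}, and long-run coverage by \citet{aci}. Recent work on conditional guarantees includes \citet{dai} for Markov processes and \citet{he} for multi-step forecasts. We study the residual-based construction of \citet{spci} and \citet{kowcpi}. The former paper also raises the problem of convergence to the oracle width, which Theorem~\ref{thm:gap} addresses.

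\paragraph{Entropy of filtered series}
\citet{shannon} showed that a linear filter changes the entropy rate by the mean of its log gain; see \citet{derpich} for a modern treatment. \citet{geiger} treat memoryless nonlinear maps of real-valued processes and leave systems with memory for future work. Nonlinear versions of the related Bode formula are known for classes of feedback systems \citep{zang,yuksel}. Theorem~\ref{thm:cov} allows nonlinearity, memory, instability and non-invertibility together. We know of no earlier identity that does so.

\paragraph{Lyapunov exponents}
The entropy of a smooth system is at most the sum of its positive Lyapunov exponents \citep{ruelle}. Equality, known as Pesin's formula, holds for compositions of independent random maps with an absolutely continuous stationary law \citep{ly,liu}. In our setting the maps are driven by residuals, which depend on the state. We identify the defect in Pesin's formula as the obstruction to conditional coverage. The passage from exponents to cycles follows the idea of periodic approximation in \citet{bw}, \citet{kalinin} and \citet{backes}.

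\section{Problem Setup}\label{sec:setup}

Let $(Y_t)_{t\in\mathbb Z}$ be a real-valued series and let $f:\Real^d\to\Real$ be a fixed, pre-trained predictor. The features and residuals are
\[
X_t=(Y_{t-1},\dots,Y_{t-d}),\qquad \eps_t=Y_t-f(X_t).
\]
We exclude exogenous features because residuals cannot account for them in general. An i.i.d.\ heteroskedastic regression already has i.i.d.\ residuals.

Write $\Fc_t=\sigma(Y_s:s\le t)$ and $\Gc_t=\sigma(\eps_s:s\le t)$, so that $\Gc_t\subset\Fc_t$. Logarithms are natural. We use $H$ for Shannon entropy, $\mathrm{MI}$ for mutual information and $h$ for differential entropy, with $h=-\infty$ when there is no density. The entropy rate of a stationary series $V$ is $\bar h(V)=\lim_n h(V_{1:n})/n$.

\begin{assumption}[The series]\label{as:Y}
The series $Y$ is stationary and ergodic, $\E\log(1+|Y_0|)<\infty$, and $\bar h(Y)>-\infty$.
\end{assumption}

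The last condition says that $Y_0$ has finite differential entropy and that the past carries finitely much information about it.

Call a function on a Euclidean space \emph{piecewise smooth} if the space splits into finitely many Borel pieces with Lebesgue-null boundaries, on each of which the function agrees with a globally defined function whose gradient is bounded and Lipschitz. The gradient at a point means the gradient of the function attached to its piece.

\begin{assumption}[The predictor]\label{as:f}
The predictor $f$ is piecewise smooth.
\end{assumption}

This covers linear and threshold autoregressions, random forests, boosted trees, Gaussian kernel ridge regression, and feedforward networks with ReLU or tanh activations. Jumps are allowed.

By stationarity we place the prediction time at $t=0$. A \emph{residual-based interval} is a $\Gc_{-1}$-measurable interval $I$, and the corresponding prediction interval for $Y_0$ is $f(X_0)+I$. Let $P$ be the conditional law of $\eps_0$ given $\Fc_{-1}$, and let $R$ be its conditional law given $\Gc_{-1}$. We write $P(z)$ and $R(z)$ for their distribution functions. Then
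\[
\P\big(Y_0\in f(X_0)+I\mid\Fc_{-1}\big)=P(I).
\]
Intervals $\widehat I_T$ computed from the last $T$ residuals have \emph{asymptotic conditional coverage} if
\begin{equation}\label{eq:cc}
P(\widehat I_T)\to1-\alpha\quad\text{in probability as }T\to\infty.
\end{equation}
By Jensen's inequality, \eqref{eq:cc} implies the same convergence conditionally on $X_0$ alone.

\section{Method}

We first describe the procedures to which the theory applies. We then introduce the quantities that decide whether they succeed.

\subsection{Weighted quantiles of residuals}

Let $\widehat F_T(z)=\sum_{i=1}^T\widehat W_i\mathbf 1\{\eps_{-i}\le z\}$, where the probability weights $\widehat W_i$ are computed from $\eps_{-T:-1}$. Put $\widehat Q_\beta=\inf\{z:\widehat F_T(z)\ge\beta\}$ for $\beta>0$, and let $\widehat Q_0$ be the smallest support point. SPCI and KOWCPI use
\begin{equation}\label{eq:interval}
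\widehat I_T=[\widehat Q_{\beta^*},\widehat Q_{1-\alpha+\beta^*}],\qquad
\beta^*\in\arg\min_{\beta\in[0,\alpha]}\big(\widehat Q_{1-\alpha+\beta}-\widehat Q_\beta\big).
\end{equation}

\begin{defn}
The weights are \emph{consistent} if $\sup_z|\widehat F_T(z)-R(z)|\to0$ in probability.
\end{defn}

Consistent weights always exist under our assumptions. \citet{myg} construct weighted empirical distributions of a finite stretch of the past, using a data-driven window and resolution. For every real stationary ergodic series, these converge weakly, almost surely, to the conditional law of the next value given the infinite past. Under Assumption~\ref{as:Y} the law $P$ has a density, and hence so does $R$. The convergence of distribution functions is therefore uniform.

Kernel weights fit the definition too. Suppose that, for each fixed window length $w$, an estimator is uniformly consistent for the distribution function of $\eps_0$ given $\eps_{-w:-1}$. This is the type of result provided by the theory of the RNW estimator \citep{hall,cai,kowcpi}. These distribution functions tend to $R$ by martingale convergence. The weights are then consistent if $w$ grows slowly enough with $T$.

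\subsection{Stability of the predictor}

Consider reconstructing the series from its residuals by the recursion $Y_t=f(X_t)+\eps_t$. A small error in $X_t$ is multiplied by $A(X_t)$, where
\[
A(x)=\begin{pmatrix}\nabla f(x)^\top\\ \begin{matrix}I_{d-1}&0\end{matrix}\end{pmatrix}\in\Real^{d\times d}.
\]
Let $\Pi_n=A(X_n)\cdots A(X_1)$ have singular values $s_1(\Pi_n)\ge\dots\ge s_d(\Pi_n)$. The \emph{Lyapunov exponents} $\lambda_i=\lim_n n^{-1}\log s_i(\Pi_n)\in[-\infty,\infty)$ exist and are constant almost surely. Set
\[
\Lambda=\sum_{i=1}^d\max(\lambda_i,0).
\]
This number can be computed from one path. Let $D_n$ be the $n\times(n+d)$ Jacobian of the map $Y_{1-d:n}\mapsto\eps_{1:n}$.

\begin{lem}\label{lem:thouless}
Under Assumptions~\ref{as:Y} and~\ref{as:f}, $(2n)^{-1}\log\det(D_nD_n^\top)\to\Lambda$ almost surely and in mean.
\end{lem}

This is a version of the formula of \citet{thouless}. The matrix $D_nD_n^\top$ is banded, so its determinant costs $O(nd^2)$ operations. Algorithm~\ref{alg} reports the resulting bound on the coverage gap, which Theorem~\ref{thm:gap} justifies.

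\begin{algorithm}[ht]
\caption{Residual-based interval with a bound on its conditional coverage gap}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Observations $Y_{-T-d:-1}$, predictor $f$, level $\alpha$, a consistent weighting rule.
\STATE Compute the residuals, the weights, and the interval $\widehat I_T$ in \eqref{eq:interval}.
\STATE Form the Jacobian $D$ of $\eps_{-T:-1}$ and set $\widehat\Lambda=(2T)^{-1}\log\det(DD^\top)$.
\STATE Return $f(X_0)+\widehat I_T$, with $(\widehat\Lambda/2)^{1/2}$ as an asymptotic bound on the root mean squared gap.
\end{algorithmic}
\end{algorithm}

The exponents depend on the series. The following property depends on the predictor alone.

\begin{defn}[Unstable cycle]
A \emph{cycle} is a real sequence $(y_t)$ of some period $p$ such that every $x_t=(y_{t-1},\dots,y_{t-d})$ lies in the interior of a piece of $f$. It is \emph{unstable} if $A(x_p)\cdots A(x_1)$ has spectral radius greater than one.
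\end{defn}

A cycle is any periodic input. It need not satisfy $y_t=f(x_t)$.

\section{Theory}

We begin with a case that has an elementary explanation, and then treat general predictors. All proofs are in Appendix~\ref{app}.

\subsection{Predictors with finitely many values}

\begin{prop}[Non-asymptotic gap]\label{prop:tree}
Suppose that $f$ takes at most $L$ values. Let $Y$ be any series, not necessarily stationary, and let $I_t$ be an interval computed from $\eps_{1:t-1}$. Then
\[
\sum_{t>d}\E\Big(\P(\eps_t\in I_t\mid Y_{1:t-1},\eps_{1:t-1})-\P(\eps_t\in I_t\mid\eps_{1:t-1})\Big)^2\le\frac d2\log L.
\]
\end{prop}

For such a predictor the residuals hide at most $d\log L$ nats over the whole future. For a general predictor they hide a real-valued initial state, whose digits may keep affecting the forecasts forever.

\subsection{Information discarded by the residuals}

The loss from conditioning on residuals is measured by
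\[
\G=\E\,\mathrm{KL}(P\,\|\,R)=\mathrm{MI}(\eps_0;\Fc_{-1}\mid\Gc_{-1}).
\]
It vanishes exactly when $P=R$ almost surely. We also need the Kolmogorov--Sinai entropy of $Y$ relative to $\eps$,
\begin{equation}\label{eq:K}
\K=\lim_{k\to\infty}\lim_{n\to\infty}\frac1nH\big(\lfloor2^kY_1\rfloor,\dots,\lfloor2^kY_n\rfloor\ \big|\ (\eps_t)_{t\in\mathbb Z}\big)\ge0.
\end{equation}
This is the information per step about $Y$ that even the full two-sided residual sequence leaves undetermined.

The next theorem holds for any score computed from a sliding window.

\begin{thm}[Change of variables for entropy rates]\label{thm:cov}
Let $Y$ satisfy Assumption~\ref{as:Y}, let $\Phi:\Real^{d+1}\to\Real$ be piecewise smooth, and put $\eps_t=\Phi(Y_t,\dots,Y_{t-d})$. Define $D_n$ and $\K$ as above for this sequence. Then the limit
\[
\Delta=\lim_{n\to\infty}\frac1{2n}\E\log\det(D_nD_n^\top)
\]
exists in $[-\infty,\infty)$. If $\Delta>-\infty$, then $\bar h(\eps)$ and $\K$ are finite and
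\begin{equation}\label{eq:cov}
\bar h(\eps)+\K=\bar h(Y)+\Delta.
\end{equation}
\end{thm}

The difficulty lies in the order of limits in \eqref{eq:K}. The resolution is fixed while the dimension $n$ grows, and a single cell could contain exponentially many well-hidden preimages of the same scores. We show that the entropy of such preimages is negligible by refining the resolution repeatedly from $\delta$ to $\delta^{3/2}$, as in Newton's method. Each refinement costs information mainly in the nearly singular directions of $D_n$. The condition $\Delta>-\infty$ makes these costs summable.

For residuals, Lemma~\ref{lem:thouless} gives $\Delta=\Lambda\ge0$, so the condition is automatic.

\begin{cor}[Information identity]\label{cor:identity}
Under Assumptions~\ref{as:Y} and~\ref{as:f},
\[
\G=\Lambda-\K.
\]
In particular, $\lambda_1\le0$ implies $P=R$ almost surely.
\end{cor}

If $\eps_t$ is independent of $\Fc_{t-1}$, then $\G=0$ and the identity becomes Pesin's formula $\K=\Lambda$ for a noisy autoregression. In the other direction, the corollary says when residual diagnostics are conclusive. If $\lambda_1\le0$ and the residuals are i.i.d., then each residual is independent of all past observations.

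\subsection{Conditional coverage}

Let $\kl(a\|b)$ be the divergence between Bernoulli laws with means $a$ and $b$.

\begin{thm}[Conditional coverage gap]\label{thm:gap}
Let Assumptions~\ref{as:Y} and~\ref{as:f} hold, let $\alpha\in(0,1)$, and let the weights be consistent.
\begin{enumerate}[label=(\roman*)]
\item Every residual-based interval satisfies $\E\kl\big(P(I)\|R(I)\big)\le\Lambda-\K\le\Lambda$. Moreover,
\[
\limsup_{T\to\infty}\E\big(P(\widehat I_T)-(1-\alpha)\big)^2\le\frac{\Lambda-\K}2\le\frac\Lambda2 .
\]
\item If $\K=\Lambda$, and in particular if $\lambda_1\le0$, then \eqref{eq:cc} holds. If also the support of $P$ is almost surely an interval, then $|\widehat I_T|$ converges in probability to the oracle width $\inf\{b-a:P([a,b])\ge1-\alpha\}$.
\item If $\K<\Lambda$, there are $\beta\in(0,1)$ and $c>0$ such that $\E|P(q)-\beta|\ge c$ for every $\Gc_{-1}$-measurable $q$. If also $Y$ is Markov of order $d$, then $\P(\eps_0\le\widehat Q_\beta\mid X_0)$ does not converge in probability to $\beta$.
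\end{enumerate}
\end{thm}

Thus residual quantiles are conditionally valid at all levels exactly when Pesin's formula holds. For Markov series of order $d$, the criterion is the same whether one conditions on $X_0$ or on the whole past.

A user knows the predictor but not the law of the series. Our main result gives the criterion in terms of the predictor alone, at any fixed level.

\begin{thm}[Characterization of valid predictors]\label{thm:main}
Let $f$ satisfy Assumption~\ref{as:f} and fix $\alpha\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $f$ has no unstable cycle. Then every series satisfying Assumption~\ref{as:Y} has $\lambda_1\le0$. Hence all consistent weights give asymptotic conditional coverage, and the width conclusion of Theorem~\ref{thm:gap}(ii) applies.
\item Suppose that $f$ has an unstable cycle. Then there are a bounded Markov chain satisfying Assumption~\ref{as:Y} and a constant $c>0$ such that every residual-based interval $I$ satisfies
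\[
\E\big|\P\big(Y_0\in f(X_0)+I\mid\Fc_{-1}\big)-(1-\alpha)\big|\ge c.
\]
If the cycle has period one, the series can be taken i.i.d.
\end{enumerate}
\end{thm}

In (ii), the interval may use the infinite residual past and the true law of the series. No choice of kernel, bandwidth, window or weights removes the gap. If the marginal coverage tends to $1-\alpha$, then asymptotically half of the gap is under-coverage.

\section{Examples}\label{sec:examples}

\noindent\textit{Standard predictors.} Theorem~\ref{thm:main} settles the following cases.
\begin{itemize}[itemsep=0em]
\item Forests and boosted trees are piecewise constant. Then $A$ is a fixed nilpotent matrix, so there is no unstable cycle.
\item If $\|\nabla f\|_1\le1$ everywhere, then $A$ does not expand the maximum norm. There is no unstable cycle, however large the jumps of $f$ are.
\item For $d=1$, there is no unstable cycle if and only if $|f'|\le1$ in the interior of every piece.
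\item For $f(x)=a^\top x$, there is no unstable cycle if and only if $z^d-a_1z^{d-1}-\dots-a_d$ has no root with $|z|>1$. Unit roots are allowed.
\end{itemize}

\noindent\textit{Validity without invertibility.} Let $f(y)=\mathbf 1\{1\le y<2\}$, and let $\eps_t$ be i.i.d.\ uniform on $[0,2)$. Then $f(Y_t)=f(Y_{t-1})+\lfloor\eps_t\rfloor$ modulo $2$. In the stationary solution, $f(X_0)$ is a fair bit independent of all the residuals. So the positive results cover cases in which the features cannot be recovered.

\medskip
\noindent\textit{Failure with the exact conditional mean.} Let $\langle y\rangle$ be the fractional part of $y$. Put $\tau(u)=u/\alpha$ on $[0,\alpha)$ and $\tau(u)=(u-\alpha)/(1-\alpha)$ on $[\alpha,1)$. For small $\eta>0$, consider
\begin{equation}\label{eq:example}
Y_t=f(Y_{t-1})+\sigma(Y_{t-1})\zeta_t,\qquad f(y)=\tau(\langle y\rangle),\qquad
\sigma(y)=\begin{cases}1,&\langle y\rangle<\alpha,\\ \eta,&\text{otherwise.}\end{cases}
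\end{equation}
The $\zeta_t$ are i.i.d., and are either standard Gaussian or uniform on $[-1,1]$.

\begin{prop}\label{prop:example}
Equation \eqref{eq:example} has a stationary ergodic solution with i.i.d.\ residuals. The event $\{\langle X_0\rangle<\alpha\}$ has probability $\alpha$. On this event, for all sufficiently small $\eta$ and all consistent weights,
\[
\P\big(Y_0\in f(X_0)+\widehat I_T\mid X_0\big)\le\sqrt\eta+o_p(1).
\]
With Gaussian noise, the chain is uniformly ergodic. With uniform noise, Assumptions~\ref{as:Y} and~\ref{as:f} hold after setting $f=0$ outside $[-1,2]$. In that case $\Lambda=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$, and the interval $I=[-\eta,\eta]$ satisfies $\E\kl(P(I)\|R(I))\to\Lambda$ as $\eta\to0$.
\end{prop}

In the Gaussian case the residuals are i.i.d.\ with a smooth positive density, so they satisfy the assumptions of \citet{kowcpi} with $w=1$. The guarantee stated in their Corollary 4.8 therefore needs a further condition, such as the one in Theorem~\ref{thm:main}(i). The uniform case shows that the bound $\Lambda$ on the divergence in Theorem~\ref{thm:gap}(i) is sharp.

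\section{Conclusion}

Learned weights on past residuals give conditional coverage throughout our class of series exactly when the point predictor has no unstable cycle. For a given series, the information lost is $\Lambda-\K$, and $\Lambda$ can be computed from the gradient of the predictor. These results support residual-based calibration of autoregressive tree ensembles. For a network with $\widehat\Lambda$ bounded away from zero, they suggest giving the quantile regression access to the observations as well.

Apart from Proposition~\ref{prop:tree}, our positive results are asymptotic. We have not obtained the rate at which the window should grow. Predictors with recurrent states, and predictors that are refitted over time, are also left open.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proofs}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
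We use the chain-rule argument familiar from hidden-state models \citep{sharan}. Let $V=(f(X_1),\dots,f(X_d))$, which takes at most $L^d$ values. For $t>d$, the pair $(V,\eps_{1:t-1})$ determines $Y_{1:d}$, and then $Y_{1:t-1}$ by recursion. Therefore
\[
\sum_{t>d}\mathrm{MI}(\eps_t;Y_{1:t-1}\mid\eps_{1:t-1})\le\sum_{t>d}\mathrm{MI}(\eps_t;V\mid\eps_{1:t-1})\le H(V)\le d\log L.
\]
Apply Pinsker's inequality to each term.
\end{proof}

\subsection{Proof of the change-of-variables formula (Theorem~\ref{thm:cov})}

Fix an offset $\theta\in[0,1]$, to be chosen in Lemma~\ref{lem:newton}. Put $\delta_k=2^{-k}$ and $[v]_k=\lfloor(v-\theta)/\delta_k\rfloor$, applied coordinatewise. Since $\Phi$ grows at most linearly, $\eps_0$ has a logarithmic moment. Hence $[Y_0]_k$ and $[\eps_0]_k$ have finite entropy. For a discrete stationary process $U$ with $H(U_0)<\infty$, jointly stationary with $V$, write
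\[
\bar H(U)=\inf_n\tfrac1nH(U_{1:n}),\qquad \bar H(U\mid V)=\inf_n\tfrac1nH\big(U_{1:n}\mid(V_t)_{t\in\mathbb Z}\big).
\]
Both infima are limits. We use three standard facts \citep{gray,down}.
\begin{enumerate}[label=(E\arabic*),itemsep=0em]
\item If $V$ is also discrete with $H(V_0)<\infty$, then $\bar H(U,V)=\bar H(V)+\bar H(U\mid V)$.
\item If $V$ is real with a logarithmic moment, then $\bar H([V]_l)+\log\delta_l\downarrow\bar h(V)$ and $\bar H(U\mid[V]_l)\downarrow\bar H(U\mid V)$. Both follow from the statements for fixed $n$ by exchanging the infima over $n$ and $l$.
\item If a discrete variable $Z$ of finite entropy is a function of a random vector $V$, then $H(Z\mid[V]_k)\to0$.
\end{enumerate}

Let $J_t$ be the label of the piece of $\Phi$ containing $(Y_t,\dots,Y_{t-d})$, and put $\xi^k_t=([Y_t]_k,J_t)$. By (E3), neither the labels nor the offset affect the limit in \eqref{eq:K}. Thus, as $k\to\infty$,
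\begin{equation}\label{eq:xi}
\bar H(\xi^k)+\log\delta_k\to\bar h(Y),\qquad \bar H(\xi^k\mid\eps)\uparrow\K.
\end{equation}
The proof studies
\[
u(k,l)=\bar H(\xi^k,[\eps]_l)+\log\delta_l .
\]
By (E1) and (E2),
\begin{equation}\label{eq:uk}
u(k,l)\downarrow u_k:=\bar h(\eps)+\bar H(\xi^k\mid\eps)\qquad\text{as }l\to\infty.
\end{equation}
We will show that $u_k\to\bar h(Y)+\Delta$.

Put $N=n+d$ and $\bY=Y_{1-d:n}$. Let $\Phi_n:\Real^N\to\Real^n$ be the map with $\Phi_n(\bY)=\eps_{1:n}$, and let $D_n(y)$ be its Jacobian at $y$. Define two discrete functions of $\bY$:
\[
Z=([\bY]_k,J_{1:n}),\qquad W=(Z,[\eps_{1:n}]_l).
\]
Their level sets in $\Real^N$ are called atoms. The $d$ extra coordinates do not affect entropy rates. In this subsection, $C$ denotes constants depending only on $\Phi$ and $d$. If $y,y'$ lie in one atom of $Z$, each coordinate of $\Phi_n$ is given by the same smooth function at both points. Taylor's theorem gives
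\begin{equation}\label{eq:taylor}
\|y'-y\|_\infty\le\delta_k,\qquad
\|\Phi_n(y')-\Phi_n(y)-D_n(y)(y'-y)\|_\infty\le C\delta_k^2 .
\end{equation}

The diagonal blocks of $D_{n+m}D_{n+m}^\top$ are $D_nD_n^\top$ and a time shift of $D_mD_m^\top$. By Fischer's inequality, $\E\log\det(D_nD_n^\top+aI)$ is subadditive in $n$ for every $a\ge0$. It is bounded above by a multiple of $n$, since $\|D_n\|\le C$. So $\Delta$ exists, and so does
\[
\psi(x)=\lim_n\tfrac1n\E\log\det(D_nD_n^\top+2^{-x}I).
\]
Assume from now on that $\Delta>-\infty$. Then $\psi$ is finite and nonincreasing, and $\psi\ge2\Delta$.

The first two lemmas use the counting idea of \citet{ruelle} and the volume idea of \citet{mane}, at resolutions where \eqref{eq:taylor} makes the map nearly linear.

\begin{lem}\label{lem:upper}
$\limsup_k u(k,2k)\le\bar h(Y)+\Delta$.
\end{lem}

\begin{proof}
For every $n$, (E1) gives
\[
u(k,2k)\le\big\{\bar H(\xi^k)+\log\delta_k\big\}+\big\{\tfrac1nH([\eps_{1:n}]_{2k}\mid Z)+\log\delta_k\big\}.
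\]
The first term tends to $\bar h(Y)$. Let $y$ be any point of an atom of $Z$. By \eqref{eq:taylor}, the grid cubes of side $\delta_k^2$ that meet the image of this atom all lie in one translate of $\delta_kD_n(y)[0,1]^N+C\delta_k^2[-1,1]^n$. Counting these cubes by volume bounds the second term by
\[
\tfrac1n\E\log\vol\big(D_n[0,1]^N+C\delta_k[-1,1]^n\big).
\]
As $k\to\infty$, this decreases to $n^{-1}\E\log\vol(D_n[0,1]^N)$ by monotone convergence. The volume of the zonotope $D_n[0,1]^N$ is the sum of the absolute values of the $n\times n$ minors of $D_n$. By the Cauchy--Schwarz inequality and the Cauchy--Binet formula, it is at most $\binom Nd^{1/2}\det(D_nD_n^\top)^{1/2}$. Let $n\to\infty$.
\end{proof}

\begin{lem}\label{lem:lower}
For all $k,l\ge0$, $\ u(k,l)\ge\bar h(Y)+\Delta-\log(1+C\delta_k^2/\delta_l)$.
\end{lem}

\begin{proof}
Let $S(y)$ be the atom of $W$ containing $y$. Comparing the density of $\bY$ with its average on each atom gives
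\[
h(\bY)\le H(W)+\E\log\vol S(\bY).
\]
Choose $n$ columns of $D_n(y)$ whose minor has the largest absolute value $\mu(y)$. By Cauchy--Binet, $\mu(y)^2\ge\binom Nd^{-1}\det(D_n(y)D_n(y)^\top)$. Consider the linear map that sends $v$ to $D_n(y)v$ together with the $d$ coordinates of $v$ outside the chosen columns. Its determinant has absolute value $\mu(y)$. By \eqref{eq:taylor}, it sends $S(y)$ into a box with $n$ sides of length $\delta_l+C\delta_k^2$ and $d$ sides of length $\delta_k\le1$. Hence
\[
\vol S(y)\le(\delta_l+C\delta_k^2)^n/\mu(y).
\]
Substitute this bound, divide by $n$, and let $n\to\infty$.
\end{proof}

Lemma~\ref{lem:lower} gives nothing when $l\to\infty$ with $k$ fixed, which is the limit needed in \eqref{eq:uk}. The next lemma connects the two regimes. Put $k_0=8$ and $k_{j+1}=\lfloor3k_j/2\rfloor$. Then $k_{j+2}\ge(9k_j-5)/4\ge2k_j$.

\begin{lem}[Summable refinement costs]\label{lem:newton}
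For almost every $\theta$, there are numbers $c_j\ge0$ with $\sum_jc_j<\infty$ such that
\[
u(k_{j+1},l)-u(k_j,l)\le c_j\qquad\text{for all }j\ge0\text{ and }l\ge2k_j .
\]
\end{lem}

\begin{proof}
Write $k=k_j$, $k'=k_{j+1}$, $\delta=\delta_k$ and $\kappa=\delta^{1/4}\le1/4$. The left side equals $\lim_n n^{-1}H([\bY]_{k'}\mid W)$. We construct an approximation of $\bY$, bound its entropy, and then correct its rounding errors.

\emph{Step 1: approximation.} Let $M_n(y)$ be the number of eigenvalues of $D_n(y)D_n(y)^\top$ below $\kappa^2$. In each of the countably many atoms $S$ of $W$, choose a point $y$ that minimizes $M_n$. For $y'\in S$ and $v=y'-y$, \eqref{eq:taylor} and $\delta_l\le\delta^2$ give
\[
\|v\|_2\le\sqrt N\delta,\qquad\|D_n(y)v\|_2\le C\sqrt N\delta^2 .
\]
Let $E$ be the span of the eigenvectors of $D_n(y)^\top D_n(y)$ with eigenvalues below $\kappa^2$. Then $\dim E=d+M_n(y)$, and the component of $v$ orthogonal to $E$ has norm at most $C\sqrt N\delta^{7/4}$. The ball of radius $\sqrt N\delta$ in $E$ can be covered by at most $(3\delta^{-3/4})^{\dim E}\le\delta^{-\dim E}$ balls of radius $\sqrt N\delta^{7/4}$. So $S$ is covered by at most $\delta^{-\dim E}$ balls of radius $C\sqrt N\delta^{7/4}$.

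Fix such a cover for each atom. Let $\widehat\bY$ be the center of the first ball that contains $\bY$ in the cover of its atom. Then
\begin{equation}\label{eq:approx}
\|\bY-\widehat\bY\|_2\le C\sqrt N\delta^{7/4},\qquad
H(\widehat\bY\mid W)\le\big(d+\E M_n(\bY)\big)\log(1/\delta).
\end{equation}

\emph{Step 2: small eigenvalues.} We control these through the determinant, in the manner of \citet{luck}. Every $z\ge0$ satisfies $\log\frac{z+\kappa}{z+\kappa^2}\ge0$. If $z<\kappa^2$, then
\[
\log\frac{z+\kappa}{z+\kappa^2}\ge\log\frac1{2\kappa}\ge\frac18\log\frac1\delta .
\]
Sum over the eigenvalues of $D_nD_n^\top$, and recall that $\kappa=2^{-k/4}$ and $k_{j+2}\ge2k$. This gives
\begin{equation}\label{eq:small}
\limsup_n\frac{\E M_n(\bY)}n\log\frac1\delta\le8\{\psi(k/4)-\psi(k/2)\}\le8\{\psi(k_j/4)-\psi(k_{j+2}/4)\}=:b_j .
\end{equation}
The series $\sum_jb_j$ telescopes, and it converges because $\psi\ge2\Delta$.

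\emph{Step 3: rounding.} Put $V_t=[Y_t]_{k'}-[\widehat Y_t]_{k'}$ and $r_t=|Y_t-\widehat Y_t|/\delta_{k'}$. Since $\delta_{k'}\ge\delta^{3/2}$, \eqref{eq:approx} gives $N^{-1}\sum_tr_t\le C\delta^{1/4}$. Let $\eta_j=\delta^{1/8}$. Let $B_t$ be the event that $(Y_t-\theta)/\delta_{k'}$ is within $\eta_j$ of an integer, and let $p_j(\theta)=\P(B_0)$.

We always have $|V_t|\le1+r_t$. Also $V_t=0$ unless $B_t$ occurs or $r_t>\eta_j$. Hence $|V_t|\le\mathbf 1_{B_t}+2r_t/\eta_j$, and
\[
\frac1N\sum_t\E|V_t|\le p_j(\theta)+C\eta_j .
\]
An integer variable $V$ with $\E|V|=m>0$ satisfies
\[
H(V)\le\log(1+2m)+m\log(1+1/m)\le3\sqrt m .
\]
The first bound follows by comparison with the law proportional to $(m/(1+m))^{|v|}$. The second uses $\log(1+x)\le\sqrt x$. By concavity of the square root,
\[
H([\bY]_{k'}\mid\widehat\bY)\le\sum_tH(V_t)\le3N\sqrt{p_j(\theta)+C\eta_j}.
\]
Together with \eqref{eq:approx} and \eqref{eq:small}, this proves the claimed inequality with
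\[
c_j=b_j+3\sqrt{p_j(\theta)+C\eta_j}.
\]
By Fubini's theorem, $\int_0^1p_j(\theta)\,d\theta\le2\eta_j$. Therefore $\int_0^1\sum_j\sqrt{p_j(\theta)}\,d\theta\le\sum_j\sqrt{2\eta_j}<\infty$, and $\sum_jc_j<\infty$ for almost every $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Fix $\theta$ as in Lemma~\ref{lem:newton}. Let $i<j$ and $l=k_{j+1}$. Then $l\ge2k_m$ for every $m<j$, and $\delta_{k_j}^2/\delta_l\le\delta_{k_j}^{1/2}$. Lemmas~\ref{lem:newton} and~\ref{lem:lower} give
\[
u(k_i,l)\ge u(k_j,l)-\sum_{m\ge i}c_m\ge\bar h(Y)+\Delta-\log\big(1+C\delta_{k_j}^{1/2}\big)-\sum_{m\ge i}c_m .
\]
Letting $j\to\infty$ yields $u_{k_i}\ge\bar h(Y)+\Delta-\sum_{m\ge i}c_m$. In particular, $\bar h(\eps)>-\infty$ by \eqref{eq:uk}. Letting $i\to\infty$ and using \eqref{eq:xi} gives $\bar h(\eps)+\K\ge\bar h(Y)+\Delta$. The reverse inequality, and with it the finiteness of $\K$, follows from $u_k\le u(k,2k)$ and Lemma~\ref{lem:upper}.
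\end{proof}

\subsection{Proofs of Lemma~\ref{lem:thouless} and Corollary~\ref{cor:identity}}

We use the multiplicative ergodic theorem in the following form \citep[Theorem 4.1]{flq}. Let $(B_t)_{t\in\mathbb Z}$ be a bounded stationary ergodic sequence of square matrices, not necessarily invertible. Then the space has a stationary measurable splitting $\bigoplus_\lambda E^\lambda_t$, indexed by the distinct Lyapunov exponents, with dimensions equal to their multiplicities. It satisfies $B_tE^\lambda_{t-1}\subset E^\lambda_t$, with equality if $\lambda>-\infty$. Almost surely, $n^{-1}\log\|B_{t+n}\cdots B_{t+1}v\|\to\lambda$ for every nonzero $v\in E_t^\lambda$.

\begin{proof}[Proof of Lemma~\ref{lem:thouless}]
Write $D_n=[D'\ D'']$, where $D'$ has $d$ columns and $D''$ is unit lower triangular. Put $L_n=(D'')^{-1}D'$. Then
\[
\det(D_nD_n^\top)=\det(I_n+L_nL_n^\top)=\det(I_d+L_n^\top L_n).
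\]
The vector $(v,-L_nv)$ lies in the kernel of $D_n$, so it is the solution of the linearized recursion with initial state $v$. Up to the order of coordinates, its blocks of $d$ consecutive entries are $\Pi_0v,\dots,\Pi_nv$, where $\Pi_0=I_d$. Each entry belongs to at least one block and at most $d$ blocks. Thus the determinant above is within a factor $d^d$ of $\det\Gamma_n$, where $\Gamma_n=\sum_{t=0}^n\Pi_t^\top\Pi_t$.

For the lower bound,
\[
\det\Gamma_n\ge\det(I_d+\Pi_n^\top\Pi_n)=\prod_i\big(1+s_i(\Pi_n)^2\big)=e^{2n\Lambda+o(n)}.
\]
For the upper bound, choose a basis $v_1,\dots,v_d$ of determinant one with $t^{-1}\log\|\Pi_tv_i\|\to\lambda_i$. Hadamard's inequality gives
\[
\det\Gamma_n\le\prod_i\sum_{t=0}^n\|\Pi_tv_i\|^2=e^{2n\Lambda+o(n)}.
\]
This proves almost sure convergence. Convergence in mean follows because $(2n)^{-1}\log\det(D_nD_n^\top)$ is nonnegative and uniformly bounded.
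\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:identity}]
Theorem~\ref{thm:cov} and Lemma~\ref{lem:thouless} give $\bar h(\eps)-\bar h(Y)=\Lambda-\K$. A finite entropy rate equals the conditional entropy given the infinite past \citep{gray}. Thus $\bar h(\eps)=h(\eps_0\mid\Gc_{-1})$. Since $f(X_0)$ is $\Fc_{-1}$-measurable, we also have $\bar h(Y)=h(Y_0\mid\Fc_{-1})=h(\eps_0\mid\Fc_{-1})$. The difference of these two conditional entropies is $\G$. If $\lambda_1\le0$, then $\Lambda=0$, so the nonnegative numbers $\G$ and $\K$ both vanish.
\end{proof}

\subsection{Proof of the conditional coverage gap (Theorem~\ref{thm:gap})}

Let $\rho_T=\sup_z|\widehat F_T(z)-R(z)|$. Since $R$ is continuous and $\widehat F_T(\widehat Q_\beta-)\le\beta\le\widehat F_T(\widehat Q_\beta)$,
\begin{equation}\label{eq:quant}
\sup_\beta|R(\widehat Q_\beta)-\beta|\le\rho_T,\qquad|R(\widehat I_T)-(1-\alpha)|\le2\rho_T .
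\end{equation}
Let $\ell(\gamma)=\inf\{b-a:a\le b,\ R([a,b])\ge\gamma\}$. We claim that
\begin{equation}\label{eq:width}
\ell(1-\alpha-2\rho_T)\le|\widehat I_T|\le\ell(\gamma)\qquad\text{whenever }\gamma>1-\alpha+2\rho_T .
\end{equation}
The lower bound follows from \eqref{eq:quant}. For the upper bound, suppose that $R([a,b])\ge\gamma$. Then $\beta=\widehat F_T(b)-(1-\alpha)$ lies in $(\widehat F_T(a),\alpha]$. Hence $[\widehat Q_\beta,\widehat Q_{1-\alpha+\beta}]\subset[a,b]$, and $|\widehat I_T|\le b-a$.

\begin{proof}[Proof of (i)]
Data processing gives $\kl(P(I)\|R(I))\le\mathrm{KL}(P\|R)$. Take expectations and use Corollary~\ref{cor:identity}. Pinsker's inequality then gives $\E(P(\widehat I_T)-R(\widehat I_T))^2\le\G/2$, and \eqref{eq:quant} completes the proof.
\end{proof}

\begin{proof}[Proof of (ii)]
Here $\G=0$, so $P=R$ and \eqref{eq:cc} follows from \eqref{eq:quant}. The function $w\mapsto\max_aP([a,a+w])$ is continuous, because the distribution function is uniformly continuous. If the support is an interval, then widening any interval of mass in $(0,1)$ on both sides increases its mass. So this function is strictly increasing until it reaches one. Its inverse $\ell$ is therefore continuous on $(0,1)$, and \eqref{eq:width} gives $|\widehat I_T|\to\ell(1-\alpha)$ in probability.
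\end{proof}

\begin{proof}[Proof of (iii)]
Let $q_\beta$ be the $\beta$-quantile of $R$. If $P(q_\beta)=\beta$ almost surely for every rational $\beta\in(0,1)$, then $P=R$ by monotonicity. Since $\G>0$, there is a level $\beta$ with $2c:=\E|P(q_\beta)-\beta|>0$.

Let $q$ be $\Gc_{-1}$-measurable. Then $\E[P(q)\mid\Gc_{-1}]=R(q)$, and the order of $q$ and $q_\beta$ is $\Gc_{-1}$-measurable. Therefore
\begin{equation}\label{eq:order}
\E|P(q)-P(q_\beta)|=\E|R(q)-\beta|\le\E|P(q)-\beta| .
\end{equation}
The triangle inequality gives $\E|P(q)-\beta|\ge c$.

Now let $Y$ be Markov of order $d$. Then $P$ and its $\beta$-quantile $q'$ are functions of $X_0$. Put $V=P(q_\beta)-\beta=P(q_\beta)-P(q')$, so that $\E[V\mid\Gc_{-1}]=0$. By \eqref{eq:quant} and the equality in \eqref{eq:order}, $P(\widehat Q_\beta)\to P(q_\beta)$ in mean. If $\P(\eps_0\le\widehat Q_\beta\mid X_0)\to\beta$ in probability, it follows that $\E[V\mid X_0]=0$. Then
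\[
\E\big[V(\arctan q_\beta-\arctan q')\big]=0 .
\]
The integrand is nonnegative, and it is positive when $V\ne0$. This contradicts $\E|V|=2c$.
\end{proof}

\subsection{Proof of the characterization (Theorem~\ref{thm:main})}

\begin{proof}[Proof of (i)]
Suppose that some series has $\lambda_1>0$. We construct an unstable cycle.

Let $r$ be the number of positive exponents. Put $B(x)=\bigwedge^rA(x)$ and $B_t=B(X_t)$. The exponents of $(B_t)$ are the sums of $r$ of the $\lambda_i$, so its top exponent is $\Lambda>0$ and is simple. Let $E_t$ be the corresponding line, and let $F_t$ be the sum of the other subspaces in the splitting.

Almost surely, every $X_t$ lies in the interior of a piece, because $X_t$ has a density. By Poincar\'e recurrence, almost surely $(X_{n+1},E_n)\to(X_1,E_0)$ along some subsequence $n\to\infty$. Fix a path with these properties, and take all limits along this subsequence. Choose unit vectors $v_t\in E_t$ with $v_n\to v_0$.

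Repeat $Y_1,\dots,Y_n$ periodically, and let $x^{(n)}_t$ be the resulting lag vectors. They equal $X_t$ for $d<t\le n$, and they converge to $X_t$ for $1\le t\le d$. For large $n$ we therefore have a cycle. Its matrix $M^{(n)}=A(x^{(n)}_n)\cdots A(x^{(n)}_1)$ satisfies
\[
\textstyle\bigwedge^rM^{(n)}=\Psi_n\Omega_n,\qquad\Psi_n=B_n\cdots B_{d+1},\qquad\Omega_n\to\Omega:=B_d\cdots B_1 .
\]
We have $\Psi_nv_d=a_nv_n$ with $|a_n|=e^{n\Lambda+o(n)}$, while $\Psi_n$ has norm $o(|a_n|)$ on $F_d$. Let $\phi$ be orthogonal to $F_d$ with $\phi^\top v_d=1$. Then $\Psi_n/a_n\to v_0\phi^\top$, and so
\[
\textstyle\tr\big(\bigwedge^rM^{(n)}\big)/a_n\to\phi^\top\Omega v_0 .
\]
The limit is nonzero, because $\Omega v_0$ is a nonzero multiple of $v_d$. The traces are therefore unbounded. If $M^{(n)}$ had spectral radius at most one, this trace would have absolute value at most $\binom dr$. So one of these cycles is unstable.

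Hence the absence of unstable cycles forces $\lambda_1\le0$, and Theorem~\ref{thm:gap}(ii) applies.
\end{proof}

\begin{proof}[Proof of (ii)]
Being an unstable cycle is an open condition. We may therefore take one whose values $y_1,\dots,y_p$ are distinct. Let $\Theta$ be uniform on $\{1,\dots,p\}$. Independently, let $U_t$ be i.i.d.\ with density $2u$ on $[0,1]$. Set
\[
Y_t=y_{t+\Theta}+\eta U_t .
\]
Take $\eta$ small enough that the intervals $[y_i,y_i+\eta]$ are disjoint and each cube $x_i+[0,\eta]^d$ lies in one piece. Then $Y$ is a bounded stationary ergodic Markov chain with $\bar h(Y)=h(\eta U_0)>-\infty$. It is i.i.d.\ if $p=1$. Below, $C$ and $c_0$ are positive constants independent of $n$.

\emph{Step 1: $\G>0$ for small $\eta$.} Fix $\Theta$ and let $M=A(x_{p+\Theta})\cdots A(x_{1+\Theta})$. Cyclic shifts of a product have the same spectrum, so $M$ has spectral radius greater than one. Split $\Real^d=E\oplus F$ into the invariant subspaces for eigenvalues of modulus greater than one and at most one. There are norms on these subspaces and numbers $a>b>1$ such that $\|Mv\|\ge a\|v\|$ on $E$ and $\|Mv\|\le b\|v\|$ on $F$. Use the maximum of the two norms on $\Real^d$. Every matrix within $(a-b)/2$ of $M$ preserves the cone $\{\|v_E\|\ge\|v_F\|\}$ and expands its vectors by a factor of at least $(a+b)/2$.

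Consider two possible paths with this value of $\Theta$ and the same residuals $\eps_{1:n}$. Then $Y_t-Y'_t=f(X_t)-f(X'_t)$ for $1\le t\le n$. By the mean value theorem, over each period $X_t-X'_t$ is multiplied by a matrix within $O(\eta)$ of $M$. Take $\eta$ so small that this distance is at most $(a-b)/2$, for each value of $\Theta$. Both paths are bounded, so $X_1-X'_1\in E$ implies $\|X_1-X'_1\|\le Ce^{-c_0n}$. By Fubini's theorem, the values of $X_1$ compatible with $(\Theta,\eps_{1:n})$ form a set of volume at most $Ce^{-c_0n}$.

The map $Y_{1-d:n}\mapsto(X_1,\eps_{1:n})$ is a composition of shears and a permutation, so it is a volume-preserving bijection. Hence
\[
(n+d)\bar h(Y)=h(Y_{1-d:n}\mid\Theta)=h(\eps_{1:n}\mid\Theta)+h(X_1\mid\eps_{1:n},\Theta)\le h(\eps_{1:n})+\log C-c_0n .
\]
It follows that $\G=\bar h(\eps)-\bar h(Y)\ge c_0$.

\emph{Step 2: the residuals leave more than two possible locations.} Write $\eps_t=m_t+\eta U_t$, where $m_t=y_{t+\Theta}-f(X_t)$ is $\Fc_{t-1}$-measurable. Let $\nu$ be the conditional law of $m_0$ given $\Gc_{-1}$. Suppose that $\nu$ is almost surely supported on at most two points. By stationarity, each $m_t$ with $t\le0$ then lies in a $\Gc_0$-measurable set of at most two points. Since $Y_t=\eps_t-m_t+y_{t+\Theta}$, the vector $X_1$ takes at most $p2^d$ values given $\Gc_0$.

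For $t\ge1$ we have $\Fc_{t-1}=\Fc_0\vee\Gc_{t-1}$. The chain rule and the Markov property therefore give
\[
n\G=\mathrm{MI}(\eps_{1:n};\Fc_0\mid\Gc_0)=\mathrm{MI}(\eps_{1:n};X_1\mid\Gc_0)\le\log(p2^d)
\]
for all $n$. This contradicts Step 1. So, with positive probability, $\nu$ is not supported on two points.

\emph{Step 3: an interval is exact for at most two locations.} For $-\infty\le z\le z'\le\infty$, put
\[
g_{z,z'}(m)=\P(z\le m+\eta U_0\le z').
\]
Then $P([z,z'])=g_{z,z'}(m_0)$. On the set where $0<g_{z,z'}<1$, this function is strictly increasing for $m\le z'-\eta$. It is strictly decreasing there for $m>z'-\eta$, because the density of $U_0$ is strictly increasing. Thus $g_{z,z'}(m)=1-\alpha$ has at most two solutions. Define
\[
\gamma(\nu)=\min_{z\le z'}\int|g_{z,z'}(m)-(1-\alpha)|\,\nu(dm).
\]
The minimum is attained, since the integral is continuous on the compact set of extended endpoints. It is positive unless $\nu$ is supported on at most two points. Conditioning on $\Gc_{-1}$, every residual-based interval satisfies
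\[
\E|P(I)-(1-\alpha)|\ge\E\gamma(\nu)=:c,
\]
and $c>0$ by Step 2.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}

\begin{proof}
Let $V_t=\langle Y_t\rangle$ and $S_t=\mathbf 1\{V_{t-1}<\alpha\}$. If $V_{t-1}$ is uniform, then $\tau(V_{t-1})$ is uniform and independent of $S_t$. Hence $V_t=\langle\tau(V_{t-1})+\eps_t\rangle$ is uniform and independent of $(S_t,\zeta_t)$. This gives a stationary solution. By induction from any starting time, $V_t$ is independent of $(S_s,\zeta_s)_{s\le t}$. The pairs $(S_t,\zeta_t)$ are therefore i.i.d., and so are the residuals.

Whenever $S_t=1$, the transition density of $V_t$ is bounded below on $[0,1)$. This happens infinitely often, so the chain is ergodic. With Gaussian noise, the transition density of $Y$ is bounded below on $[0,1]$ from every state, which gives uniform ergodicity.

The law $R$ is the mixture of the laws of $\eta\zeta_0$ and $\zeta_0$ with weights $1-\alpha$ and $\alpha$. As $\eta\to0$, the first component puts mass $o(\sqrt\eta)$ outside $[-\sqrt\eta,\sqrt\eta]$, while the second puts mass of order $\sqrt\eta$ inside. Thus $R([-\sqrt\eta,\sqrt\eta])>1-\alpha$ for small $\eta$. The proof of \eqref{eq:width} used only the continuity of $R$, so $\P(|\widehat I_T|\le2\sqrt\eta)\to1$. On $\{S_0=1\}$ the density of $P$ is at most $1/2$. On this event, therefore,
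\[
P(\widehat I_T)\le\sqrt\eta+\mathbf 1\{|\widehat I_T|>2\sqrt\eta\}.
\]
Taking conditional expectations given $X_0$ proves the coverage bound.

With uniform noise, $Y_t\in[-1,2]$, where $f$ has finitely many affine pieces. Also $\bar h(Y)=\log2+(1-\alpha)\log\eta$ is finite. The ergodic theorem gives $\Lambda=\E\log\tau'(V_0)$, which is the stated value. For $I=[-\eta,\eta]$, we have $P(I)=\eta$ if $S_0=1$ and $P(I)=1$ otherwise, while $R(I)=1-\alpha+\alpha\eta$. Hence, as $\eta\to0$,
\[
\E\kl\big(P(I)\|R(I)\big)\to\alpha\kl(0\|1-\alpha)+(1-\alpha)\kl(1\|1-\alpha)=\Lambda .\qedhere
\]
\end{proof}

\end{document}
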